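# Exact Rates of Pathwise Propagation of Chaos for the SGD Diffusion in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the particle diffusion introduced by De Bortoli, Durmus, Fontaine and Şimşekli as a model of Stochastic Gradient Descent (SGD) for a two-layer network with $N$ neurons. They bound the mean square distance between a neuron and its mean-field limit by $\varepsilon+N^{-1}$ when the noise level $\varepsilon$ vanishes with $N$, and by $N^{-1}$ when it is fixed. We show that gradient noise can hide most of the finite-width error, even when this noise is degenerate and vanishing. If the labels are noisy, the trajectory of a neuron can be coupled with the McKean–Vlasov diffusion of the same noise level with mean square error of order
$$\min\{N^{-1},\ \varepsilon^{-1}N^{-2}+\varepsilon^2N^{-1}\}.$$
This can be as small as $N^{-5/3}$, and no ellipticity is needed. Under uniform ellipticity the last term becomes $\varepsilon N^{-2}\log N$. We prove matching lower bounds for both rates, including the logarithm.

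## 1 Introduction

As the number $N$ of neurons of a two-layer network grows, its training dynamics approaches a mean-field equation [2–5], and the neurons become independent. What this limit says about a finite network depends on the rate of this "propagation of chaos" [6].

De Bortoli, Durmus, Fontaine and Şimşekli [1] obtained such rates for a diffusion model of SGD with a stepsize proportional to $N^\beta$. The noise level $\varepsilon$ of the model tends to zero if $\beta<1$ and is constant if $\beta=1$. Their Theorems 1 and 2 give the mean square errors $\varepsilon+N^{-1}$ and $N^{-1}$ in these two regimes. The term $\varepsilon$ disappears if the noise is kept in the mean-field equation. The term $N^{-1}$ is the Monte Carlo error of the empirical measure, which their synchronous coupling cannot avoid.

Faster rates are known for particle systems with constant nondegenerate noise [7, 8], and for the time marginals of some uniformly elliptic systems [9]. These results do not apply to trajectories of the SGD diffusion. Its noise depends on the empirical measure, may have low rank, and vanishes in the limit when $\beta<1$.

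In this paper we determine the rate for every stepsize scaling. Our main observation is that, with noisy labels, the finite-width error acts only in directions in which the gradient noise also acts. It can therefore be absorbed into the noise by a change of measure. The exception is an Itô correction, which produces a new transition, at $\beta=2/3$ for constant stepsizes. With elliptic noise this obstruction disappears, and the exact rate at $\beta=1$ is $N^{-2}\log N$.

## 2 Wide Neural Networks and Their Diffusion Model

Let $\pi$ be a data distribution on a product $\mathsf X\times\mathsf Y$ of standard Borel spaces. A network whose weights have empirical measure $\mu$ on $\mathbb R^p$ predicts $\mu[F_x]=\int F(w,x)\,d\mu(w)$. Its risk is $\int\ell(\mu[F_x],y)\,d\pi+\mu[V]$. Set
$$g(w,\mu,x,y)=-\partial_1\ell(\mu[F_x],y)\nabla F(w,x),\qquad h=\pi[g]-\nabla V,\qquad \xi=g-\pi[g],\qquad \Sigma=\pi[\xi\xi^\top].$$

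Let $\alpha\in[0,1)$, $\beta\in[0,1]$ and $\gamma_N=(\gamma N^{\beta-1})^{1/(1-\alpha)}$. In [1], SGD with batch size $M$ and stepsizes $\gamma N^\beta(n+\gamma_N^{-1})^{-\alpha}$ is modelled by
$$dW^k_t=\vartheta_t\big\{h(W^k_t,\nu_t)\,dt+\sqrt\varepsilon\,\Sigma^{1/2}(W^k_t,\nu_t)\,dB^k_t\big\},\qquad \vartheta_t=(1+t)^{-\alpha},\quad\varepsilon=\gamma_N/M.\tag{1}$$
Here $\nu_t$ is the empirical measure of $W^1_t,\dots,W^N_t$ and the $B^k$ are independent Brownian motions. The $W_0^k$ are i.i.d. with a law $\mu_0$ that has a finite second moment. We treat $\varepsilon\in(0,1]$ as a free parameter.

The following assumption is that of [1], with the envelope of $F$ taken constant.

**A1.** There is a measurable $\Psi:\mathsf Y\to[1,\infty)$ with $\pi[\Psi^4]<\infty$ such that:

(a) $\ell(\cdot,y)$ is three times differentiable, $|\partial_1\ell(0,y)|\le\Psi(y)$ and $|\partial_1^2\ell|+|\partial_1^3\ell|\le\Psi(y)$.

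(b) $F(\cdot,x)$ and its first three derivatives are bounded, uniformly in $x$.

(c) $V$ is $C^3$ with bounded second and third derivatives.

We combine it with one of the next two assumptions.

**A2 (noisy labels).** There is $c>0$ such that, for every $x$ and every $|u|\le\sup_w|F(w,x)|$,
$$\operatorname{Var}_{\pi(dy|x)}\big(\partial_1\ell(u,y)\big)\ge c,\qquad \int\Psi^2(y)\,\pi(dy|x)\le 1/c .$$

**A3 (ellipticity).** There is $c>0$ such that $\Sigma(w,\mu)\succeq c\,\mathrm{Id}$ for all $w,\mu$.

Assumption A2 holds for the square loss with bounded labels whose conditional variance is bounded below. It also holds for the logistic loss when the class probabilities stay away from $0$ and $1$. In these cases it places no condition on $F$, and $\Sigma$ may have any rank. Assumption A3 appears, for $p=1$, in [1, Proposition 5].

## 3 Mean-Field Approximation and Exact Rates

We compare (1) with independent copies $\bar W^k$ of the solution of
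$$d\bar W_t=\vartheta_t\big\{h(\bar W_t,\lambda_t)\,dt+\sqrt\varepsilon\,\Sigma^{1/2}(\bar W_t,\lambda_t)\,dB_t\big\},\qquad\lambda_t=\mathrm{Law}(\bar W_t),\quad\lambda_0=\mu_0.\tag{2}$$
Both equations have unique strong solutions [1]. For $\beta=1$, (2) is the limit in [1, Theorem 2]. For $\beta<1$, it is within $O(\sqrt\varepsilon)$ of the ODE in [1, Theorem 1].

Fix $T>0$ and $1\le m\le N$. We measure the error per neuron by
$$\mathcal W^2=\inf\frac1m\sum_{k\le m}\mathbb E\sup_{t\le T}|W^k_t-\bar W^k_t|^2,\qquad \underline{\mathcal W}^2=\inf\sup_{t\le T}\frac1m\sum_{k\le m}\mathbb E|W^k_t-\bar W^k_t|^2 .$$
Both infima run over couplings of the *entire trajectories* $W^{1:m}$ and $\bar W^{1:m}$. Thus $\underline{\mathcal W}\le\mathcal W$, and $\mathcal W$ is a Wasserstein distance on path space. No constant below depends on $m$, $N$, $\varepsilon$ or $\alpha$.

We begin with noise that may be degenerate.

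**Theorem 1.** *Assume A1 and A2, and let $l=\log(e/\varepsilon)$. There is $C$ such that*
$$\underline{\mathcal W}^2\le C\min\Big\{\frac1N,\ \frac m{\varepsilon N^2}+\frac{\varepsilon^2}N\Big\},\qquad \mathcal W^2\le C\min\Big\{\frac1N,\ \frac m{\varepsilon N^2}+\frac{\varepsilon^2l}N,\ \frac{m\,l^2}{\varepsilon N^2}+\frac{\varepsilon^2}N\Big\}.$$

Ellipticity removes the term $\varepsilon^2/N$.

**Theorem 2.** *Assume A1 and A3, and let $J=\log(eN/m)$. There is $C$ such that*
$$\underline{\mathcal W}^2\le C\min\Big\{\frac1N,\ \frac m{N^2}\Big(\frac1\varepsilon+\varepsilon J\Big)\Big\},\qquad \mathcal W^2\le C\min\Big\{\frac1N,\ \frac m{N^2}\Big(\frac1\varepsilon+\varepsilon J^2\Big)\Big\}.$$

Every term in the two bounds on $\underline{\mathcal W}$ is necessary.

**Theorem 3.** *(a) There are a model satisfying A1, A2 and A3, and constants $c,K_0>0$, such that for $N\ge K_0m$,*
$$\underline{\mathcal W}^2\ge c\min\Big\{\frac1N,\ \frac m{N^2}\Big(\frac1\varepsilon+\varepsilon J\Big)\Big\}.$$
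*(b) There are a model satisfying A1 and A2, and $c>0$, such that $\underline{\mathcal W}^2\ge c\,\varepsilon^2/N$.*

The proofs are given in Appendices C and D. Since $\varepsilon\asymp N^{-s}$ with $s=(1-\beta)/(1-\alpha)$, we obtain the following.

**Corollary 4.** *Assume A1 and fix $m,M,\gamma,\alpha,\beta$, with $\varepsilon\le1$. The last two columns give the exact worst-case order of $\underline{\mathcal W}^2$ as $N\to\infty$.*

| Regime | Bound of [1] | Under A2 | Under A3 |
|---|---|---|---|
| $s\ge1$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ |
| $1/3\le s<1$ | $N^{-s}$ | $N^{s-2}$ | $N^{s-2}$ |
| $0<s<1/3$ | $N^{-s}$ | $N^{-1-2s}$ | $N^{s-2}$ |
| $s=0$ | $N^{-1}$ | $N^{-1}$ | $N^{-2}\log N$ |

*They are also the exact orders of $\mathcal W^2$, except possibly at $s=1/3$ under A2 and at $s=0$ under A3. There the upper bound has one more factor $\log N$.*

For $s>0$ the bound of [1] refers to the ODE limit. Applied to (2), the method of [1] gives $N^{-1}$ in every row. Under A2 we improve on $N^{-1}$ by a power of $N$ exactly when $\alpha<\beta<1$, and under A3 exactly when $\beta>\alpha$.

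**Relation to existing results.** Lacker [7] discovered the entropy rate $m^2/N^2$ for pairwise interactions. Arnese and Lacker [8] extended it to drifts that are nonlinear in the measure, and deduced the same rate for the squared Wasserstein distance on path space. This is $m/N^2$ per neuron. Both works assume a fixed, constant, nondegenerate diffusion matrix. Theorem 3(a) shows that their path-space rate fails when the noise depends on the law.

Grass, Guillin and Poquet [9] allow such a dependence if it is small, and treat time marginals of uniformly elliptic systems on the torus. Weak errors of order $1/N$ for smooth functionals are proved in [10]. The recent results [11, 12] for neural networks address long time horizons, which we do not consider.

Several tools come from earlier work. Projecting a drift on the filtration of the tagged particles is used in [7]. That optimal transport on path space can beat a strong error was shown for Euler schemes in [13]. Coupling from coarse to fine time scales goes back to [14], and Lemma 5 is a version of Peyre's inequality [15].

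## 4 Examples

We now describe the models of Theorem 3. Both have $V=0$.

**An elliptic model.** Let $p=1$, $F(w,x)=x_1\cos w+x_2\sin w$ and $\ell(u,y)=(u-y)^2/2$. Let $\mu_0$ be uniform on one period. Take $x_1,x_2,y$ independent, with $y$ uniform on $\{0,2\}$. Each $x_i$ equals $2$ with probability $1/5$ and $-1/2$ otherwise, so its first three moments are $0,1,3/2$. Write
$$z=(\mu[\cos],\mu[\sin]),\qquad \mathbf n(w)=(-\sin w,\cos w),\qquad \mathbf q(w)=(\sin^2w,\cos^2w).$$
A direct computation gives
$$h=-z\cdot\mathbf n(w),\qquad \Sigma=\operatorname{Var}\big((x\cdot z-y)\,x\cdot\mathbf n(w)\big)=2-3\,z\cdot\mathbf q(w)+O(|z|^2).\tag{3}$$
Conditioning on $x$ shows that $\Sigma\ge1$. Thus A1, A2 and A3 hold.

**A degenerate model.** Let $p=2$, let $\mathsf X$ be a single point, and let $\mu_0$ be uniform on the two points $(1,\pm\frac12)$. Let $F$ be smooth, compactly supported, odd in $w_2$ and bounded by $1$. We require $F(w)=w_1w_2$ on the balls of radius $1/5$ around these two points. Take $y$ uniform on $\{\pm1\}$, with $\ell(u,1)=(u+1)^2$ and $\ell(u,-1)=(u-2)^2/2$. With $u=\mu[F]$,
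$$h=-\tfrac32u\,\nabla F,\qquad\Sigma=\mathsf v(u)\,\nabla F\nabla F^\top,\qquad \mathsf v(u)=(2+u/2)^2.\tag{4}$$
Thus A1 and A2 hold. In the two balls, gradient flow conserves $w_1^2-w_2^2$, as in [17]. Under (1) this quantity decays at a rate that records the finite-width error.

## 5 Conclusion

Under A2 or A3 we have found the exact order of $\underline{\mathcal W}$ for all stepsize scalings. For $\mathcal W^2$, a factor $\log N$ remains undecided at one exponent in each case. Like the theorems of [1], our results concern the diffusion (1). In the discrete algorithm all neurons share the same samples, which leads to a common noise [18] and is not covered here.

## A Preliminaries

### A.1 Notation

We set $\delta=N^{-1/2}$. Euclidean, Hilbert and Hilbert–Schmidt norms are written $|\cdot|$. We write $\|\cdot\|_q$ for the $L^q(\Omega)$ norm and $\|y\|_{q,*}=\|\sup_{t\le T}|y_t|\|_q$. A bound with an unspecified $q$ holds for every $q\in[2,\infty)$. Constants in $\lesssim$ depend only on $q$, $T$ and the model.

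We use two standard estimates. Suppose that $y_t=e_t+\int_0^tu\,ds+\int_0^tv\,dB$ with $|u|+|v|\lesssim|y|+\varphi$. The Burkholder–Davis–Gundy (BDG) and Grönwall inequalities give
$$\mathbb E\sup_{s\le t}|y_s-e_s|^q\lesssim\int_0^t\big(\|e_s\|_q^q+\|\varphi_s\|_q^q\big)\,ds.\tag{5}$$
If $n=\int v\,dB$ is $\mathbb R^p$-valued, $|v|\le1$ and $\tau\le1$, the exponential martingale inequality and a union bound give
$$\Big\|\sup_{|t-s|\le\tau}|n_t-n_s|\Big\|_q\lesssim\sqrt{\tau\log(e/\tau)}.\tag{6}$$

The definitions of $\mathcal W$ and $\underline{\mathcal W}$ apply to any two laws on $\mathsf E=C([0,T],\mathbb R^p)^m$. By the gluing lemma, both satisfy the triangle inequality.

### A.2 A transport inequality

A *test function* on $\mathsf E$ is a smooth, compactly supported function of the values of the path at finitely many times.

**Lemma 5.** *Let $X,X',\mathsf V$ be random elements of $\mathsf E$, with $\mathsf V$ square integrable. Suppose that $\mathbb E\phi(X')-\mathbb E\phi(X)=\mathbb E[\phi'(X)\mathsf V]$ for all test functions $\phi$. Then the laws of $X$ and $X'$ have a coupling under which $\|\mathsf p(X'-X)\|_2\le2\|\mathsf p(\mathsf V)\|_2$ for every continuous seminorm $\mathsf p$.*

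*Proof.* We use the superposition principle [16, Theorem 8.2.1]. Suppose that a weakly continuous curve of probability measures on a Euclidean space solves $\partial_s\varrho_s+\operatorname{div}(v_s\varrho_s)=0$, with $\iint|v_s|^r\,d\varrho_s\,ds<\infty$ for some $r>1$. The principle provides a random absolutely continuous curve with $\gamma_s\sim\varrho_s$ and $\dot\gamma_s=v_s(\gamma_s)$.

Let $\Pi_n$ be linear interpolation on a grid of mesh $T/n$. Let $\varrho_0,\varrho_1$ be the laws of $\Pi_nX,\Pi_nX'$, and let $v=\mathbb E[\Pi_n\mathsf V\mid\Pi_nX=\cdot\,]$. The curve $\varrho_s=(1-s)\varrho_0+s\varrho_1$ solves the continuity equation with $v_s=v\,d\varrho_0/d\varrho_s$. Since $d\varrho_0/d\varrho_s\le(1-s)^{-1}$, the principle applies with $r=3/2$, and
$$\|\mathsf p(\gamma_1-\gamma_0)\|_2\le\int_0^1(1-s)^{-1/2}ds\;\|\mathsf p(\Pi_n\mathsf V)\|_2 .$$
These couplings are tight as $n\to\infty$, and $\Pi_n\mathsf V\to\mathsf V$ in $L^2$. By lower semicontinuity, any limit point has the required property. ∎

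## B Technical results

### B.1 A smooth factorization of the noise

View $\xi(w,\mu)$ as the Hilbert–Schmidt operator $f\mapsto\pi[\xi f]$ from $\mathsf H=L^2(\pi)$ to $\mathbb R^p$. Then $\xi\xi^*=\Sigma$. In (1), and in (2) with the flow $\lambda$ frozen, we replace $\Sigma^{1/2}dB^k$ by $\xi\,dB^k$, where the $B^k$ are now independent cylindrical Brownian motions on $\mathsf H$. The martingale problems are unchanged and well posed, so the laws are unchanged. We drive $\bar W^k$ by $(W_0^k,B^k)$.

For a signed measure $\mu$ put $[\mu]=\big(\int|\mu[F_x]|^4\Psi^2\,d\pi\big)^{1/4}$. For bounded $u$, the map $(w,u)\mapsto\partial_1\ell(u,y)\nabla F(w,x)$ and its first two derivatives are $O(\Psi(y))$. Hence $\xi$ and $h+\nabla V$ are bounded. For $\mathsf c\in\{h,\xi\}$, both $\mathsf c$ and $\nabla_w\mathsf c$ are Lipschitz with respect to $|w-w'|+[\mu-\mu']$. Taylor's formula gives
$$\big|\mathsf c(w',\mu')-\mathsf c(w,\mu)-\nabla\mathsf c(w,\mu)(w'-w)-\dot{\mathsf c}(w,\mu)(\mu'-\mu)\big|\lesssim|w'-w|^2+[\mu'-\mu]^2,\tag{7}$$
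where $\dot{\mathsf c}(w,\mu)$ is linear and uniformly bounded with respect to $[\cdot]$.

### B.2 Reduction to an independent environment

We use a cavity argument. Let $\hat W^{1:N}$ solve (1) after the inputs $(W_0^k,B^k)_{k\le m}$ have been replaced by independent copies. Its empirical measure $\hat\nu$, which we call the *environment*, has the law of $\nu$. The σ-field $\mathcal E=\sigma(\hat\nu)$ is independent of the filtration
$$\mathcal G_t=\sigma(W_0^k,B^k_s:\ k\le m,\ s\le t).$$

For $k\le m$, let $X^k$ solve (2) with $\hat\nu$ in place of $\lambda$, driven by $(W^k_0,B^k)$. Let $Y^k$ solve the linearized equation
$$dY=\vartheta\{\nabla h\,Y+\dot h(\hat\nu-\lambda)\}\,dt+\vartheta\sqrt\varepsilon\,\{\nabla\xi\,Y+\dot\xi(\hat\nu-\lambda)\}\,dB^k,\qquad Y_0=0,$$
with coefficients evaluated at $(\bar W_t^k,\lambda_t)$. Finally, set $\zeta_t(x)=(\nu_t-\lambda_t)[F_x]$.

**Proposition 6.** *Assume A1. Uniformly in $x$ and $t\le T$:*

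*(a) $\|W^k-\bar W^k\|_{q,*}+\|\zeta(x)\|_{q,*}+\|[\nu-\lambda]\|_{q,*}\lesssim\delta$, and $\|\zeta_t(x)-\zeta_0(x)\|_2\lesssim\delta\sqrt t$.*

*(b) For $k\le m$, $\|W^k-X^k\|_{2,*}\lesssim\sqrt m\,\delta^2$ and $\|X^k-\bar W^k-Y^k\|_{2,*}\lesssim\delta^2$.*

*(c) $|\mathbb E\zeta_t(x)|\lesssim\delta^2$.*

*Proof.* (a) Let $\bar\nu^n$ be the empirical measure of $\bar W^{1:n}$. By Itô's formula, $F(\bar W^k_t,x)$ has a drift bounded in $L^2$ and a bounded diffusion coefficient. Independence and Doob's inequality give
$$\|(\bar\nu^n-\lambda)[F_x]\|_{q,*}\lesssim n^{-1/2}\tag{8}$$
for $q=2$. Changing one trajectory changes the supremum by $O(1/n)$, so the bounded differences inequality extends (8) to all $q$. By Minkowski's inequality the same bound holds for $[\bar\nu^n-\lambda]$. Moreover,
$$[\nu_t-\lambda_t]\lesssim N^{-1}\sum_k|W^k_t-\bar W^k_t|+[\bar\nu_t^N-\lambda_t].$$
Exchangeability, (5) and Grönwall's lemma now give the first claim. They also give $\|W_t^k-\bar W_t^k\|_2\lesssim\delta\sqrt t$. The variables $F(\bar W^k_t,x)-F(\bar W^k_0,x)$ are independent with variance $O(t)$, and the second claim follows.

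(b) By (a) and (8), the empirical measures of $W^{1:m}_t$ and $\hat W^{1:m}_t$ are within $O(m^{-1/2})$ of $\lambda_t$, in $L^2$ for $[\cdot]$. They carry weight $m/N$, so
$$\|[\nu_t-\hat\nu_t]\|_2\lesssim\frac{\sqrt m}N+\frac1N\sum_{k>m}\|W^k_t-\hat W^k_t\|_2 .$$
For $k>m$, (5) gives $\|W^k_t-\hat W^k_t\|_2^2\lesssim\int_0^t\|[\nu_s-\hat\nu_s]\|_2^2\,ds$. Grönwall's lemma yields $\|[\nu_t-\hat\nu_t]\|_2\lesssim\sqrt m/N$, and (5) gives the first claim. By (5) we also have $\|X^k-\bar W^k\|_{4,*}\lesssim\delta$. The second claim then follows from (7) and (5).

(c) Take $m=1$ and put $e(t)=\sup_x|\mathbb E\zeta_t(x)|$. By exchangeability and (b),
$$\mathbb E\zeta_t(x)=\mathbb E\big[\nabla F(\bar W^1_t,x)\cdot\mathbb E[Y^1_t\mid\mathcal G_T]\big]+O(\delta^2).$$
By independence, $\mathbb E[Y^1\mid\mathcal G_T]$ solves the linearized equation with $\mathbb E\hat\nu$ in place of $\hat\nu$. So (5) gives $e(t)^2\lesssim\delta^4+\int_0^te(s)^2ds$, and Grönwall's lemma concludes. ∎

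Part (a) proves the bound $C/N$ in Theorems 1 and 2. By part (b), it remains to compare the laws of $X^{1:m}$ and $\bar W^{1:m}$. We omit the particle index when possible. With $b_t=\vartheta_th(\cdot,\lambda_t)$ and $\sigma_t=\vartheta_t\xi(\cdot,\lambda_t)$, the two equations read
$$d\bar W=b(\bar W)\,dt+\sqrt\varepsilon\,\sigma(\bar W)\,dB,\qquad dX=(b+\mathsf u)(X)\,dt+\sqrt\varepsilon\,(\sigma+\mathsf s)(X)\,dB.\tag{9}$$
The perturbations are $\mathcal E$-measurable and given by
$$\mathsf u_t(w)=\pi[\rho_t\nabla F(w,\cdot)],\qquad\mathsf s_t(w)f=\pi\big[\rho_t\nabla F(w,\cdot)(f-\pi[f])\big],$$
where $\rho_t=\vartheta_t\{\partial_1\ell(\lambda_t[F_x],y)-\partial_1\ell(\hat\nu_t[F_x],y)\}$. Proposition 6 and Taylor's formula give
$$\|\rho_t(x,y)\|_q\lesssim\Psi(y)\,\delta,\qquad|\mathbb E\rho_t(x,y)|\lesssim\Psi(y)\,\delta^2.\tag{10}$$
For a suitable $C$, the bounded variable $\Delta=\delta+C\sup_t[\hat\nu_t-\lambda_t]$ therefore satisfies, uniformly in $(t,w)$,
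$$|\mathsf u|+|\mathsf s|+|\nabla\mathsf u|+|\nabla\mathsf s|\le\Delta,\qquad\|\Delta\|_q\lesssim\delta,\qquad|\mathbb E\mathsf u|+|\mathbb E\mathsf s|\lesssim\delta^2.\tag{11}$$

## C Quantitative propagation of chaos

### C.1 Proof of Theorem 1

We imitate the perturbation in (9) by a drift that lies in the range of the noise. We then show that this drift almost averages out, because the tagged particles reveal little about the environment. We work in the filtration $\mathcal E\vee\mathcal G_t$.

**Step 1: the range of the noise.** Define $\mathsf F(w)f=\pi[f\nabla F(w,\cdot)]$. This operator is bounded and Lipschitz in $w$. Write $\ell'_t=\partial_1\ell(\lambda_t[F_x],y)$. For $f\in\mathsf H$ depending only on $x$, put
$$\mathsf L_tf=-\vartheta_t^{-1}f(x)\,\frac{\ell'_t-\pi[\ell'_t\mid x]}{\operatorname{Var}(\ell'_t\mid x)} .$$
By A2, $|\mathsf L_tf|\lesssim|f|$. Since $\mathsf L_tf$ has conditional mean zero given $x$,
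$$\sigma_t(w)\mathsf L_tf=\mathsf F(w)f\qquad\text{for every }w.\tag{12}$$

Let $(e_i)$ be the orthonormal family obtained from $\partial_1F(w,\cdot),\dots,\partial_pF(w,\cdot)$ by Gram–Schmidt. It consists of at most $p$ functions of $x$ and depends measurably on $w$. Set
$$c_t(w)=\sum_i\pi[\rho_te_i]\,e_i,\qquad A_t(w)f=\sum_i\pi\big[\rho_te_i(f-\pi[f])\big]\,e_i .$$
Then $\mathsf u_t=\mathsf Fc_t$ and $\mathsf s_t=\mathsf FA_t$. Both $|c_t|^2$ and $|A_t|^2$ are at most $\sum_i\pi[\rho_t^2e_i^2]$, and $\pi[\Psi^2e_i^2]\lesssim1$ by A2. Since $c_t$ and $A_t$ are linear in $\rho_t$, (10) gives, uniformly over deterministic $w$,
$$\|c_t(w)\|_q+\|A_t(w)\|_q\lesssim\delta,\qquad|\mathbb Ec_t(w)|+|\mathbb EA_t(w)|\lesssim\delta^2.\tag{13}$$
We will not need any regularity of $c$ or $A$ in $w$.

**Step 2: a change of measure.** Fix $\tau\in(0,\varepsilon]$. Let $\underline t=\tau\lfloor t/\tau\rfloor$. For each particle define
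$$\eta_t=c_t(\bar W_t)+\eta'_t,\qquad\eta'_t=\frac{\sqrt\varepsilon}\tau\int_{\underline t-\tau}^{\underline t}A_s(\bar W_{\underline t-\tau})\,dB_s,\qquad a_t=\varepsilon^{-1/2}\mathsf L_t\eta_t,$$
with $\eta'_t=0$ for $t<\tau$. Since $\bar W$ is independent of $\mathcal E$, (13) and BDG give
$$\|\eta_t\|_q+\|\eta'_t\|_q\lesssim\delta\sqrt{\varepsilon/\tau},\qquad\|\mathbb E[\eta_t\mid\mathcal G_t]\|_q\lesssim\delta^2\sqrt{\varepsilon/\tau}.\tag{14}$$

Put $\iota=\delta\sqrt{m/\tau}$ and $I_t=\sum_{k\le m}\int_0^t|a^k|^2ds$, so that $\|I_T^{1/2}\|_q\lesssim\iota$. Let $\theta=T\wedge\inf\{t:I_t\ge1\}$ and
$$L=\exp\Big(\sum_{k\le m}\int_0^\theta\langle a^k,dB^k\rangle-\tfrac12I_\theta\Big),\qquad d\mathbb P'=L\,d\mathbb P .$$
Because $I_\theta\le1$, all moments of $L$ are bounded. In particular the norms under $\mathbb P'$ satisfy $\|\cdot\|'_q\lesssim\|\cdot\|_{2q}$. Markov's inequality and $|L-1|\le(1+L)|\log L|$ give
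$$\|\mathbf 1_{\theta<T}\|_q+\|L-1\|_q\lesssim\iota.\tag{15}$$

Under $\mathbb P'$, the processes $B'=B-\int_0^{\cdot\wedge\theta}a\,ds$ are independent cylindrical Brownian motions. The joint law of the environment and the initial weights is unchanged. By (12),
$$d\bar W=b(\bar W)\,dt+\sqrt\varepsilon\,\sigma(\bar W)\,dB'+v_t\,dt,\qquad v_t=\mathbf 1_{t\le\theta}\,\mathsf F(\bar W_t)\eta_t.\tag{16}$$

**Step 3: comparison with $X$.** Let $X'$ solve the second equation of (9), driven by $B'$. Under $\mathbb P'$, the $m$ processes $X'$ have the original joint law of $X^{1:m}$. We apply (5) to $\bar W-X'$, with
$$e_t=\int_0^tv\,ds-\int_0^t\mathsf u(\bar W)\,ds-\sqrt\varepsilon\int_0^t\mathsf s(\bar W)\,dB' .$$
Let $n_t=\sqrt\varepsilon\int_0^t\mathsf s_s(\bar W_{\underline s})\,dB_s$ and $\check n_t=\int_0^t\mathsf F(\bar W_{\underline s-\tau})\eta'_s\,ds$. Since $\mathsf s=\mathsf FA$, the process $\check n$ is the linear interpolation of $n$ on the grid, delayed by $\tau$. We have the identity
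$$\begin{aligned}e_t={}&-\int_{t\wedge\theta}^t\mathsf F(\bar W)\eta\,ds+\sqrt\varepsilon\int_0^{t\wedge\theta}\mathsf s(\bar W)a\,ds\\&+\int_0^t\{\mathsf F(\bar W_s)-\mathsf F(\bar W_{\underline s-\tau})\}\eta'_s\,ds+\sqrt\varepsilon\int_0^t\{\mathsf s_s(\bar W_{\underline s})-\mathsf s_s(\bar W_s)\}\,dB_s+(\check n_t-n_t).\end{aligned}$$

We estimate these five terms conditionally on the initial weights. The bounds of Step 2, including the comparison of norms, are unaffected by this conditioning.

By (11), (14) and (15), the first two terms are $O(\iota\delta\sqrt{\varepsilon/\tau})$ in $\|\cdot\|_{q,*}$. Since $\tau\le\varepsilon$, an increment of $\bar W$ over a time at most $2\tau$ is $O((1+|W_0|)\sqrt{\varepsilon\tau})$ in $L^q$. The third and fourth terms are therefore $O((1+|W_0|)\varepsilon\delta)$ in $\|\cdot\|_{q,*}$. The last term is $O(\delta\sqrt{\varepsilon\tau})$ at each fixed time. By (6), applied given $\mathcal E$, its supremum is $O(\delta\sqrt{\varepsilon\tau\log(e/\tau)})$.

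Passing to $\mathbb P'$ and integrating over the initial weights, we obtain
$$\sup_t\|\bar W_t-X'_t\|_2'\lesssim\frac{\sqrt{m\varepsilon}}{N\tau}+\varepsilon\delta,\qquad\|\bar W-X'\|'_{2,*}\lesssim\frac{\sqrt{m\varepsilon}}{N\tau}+\varepsilon\delta+\delta\sqrt{\varepsilon\tau\log(e/\tau)}.\tag{17}$$

**Step 4: comparison with the product law.** By Lévy's characterization, the innovation processes
$$B''=B-\int_0^\cdot\mathbb E'[\mathbf 1_{s\le\theta}\,a_s\mid\mathcal G_s]\,ds$$
are independent cylindrical Brownian motions for $(\mathcal G_t)$ under $\mathbb P'$. Equation (16) remains true with $(B',v)$ replaced by $(B'',\hat v)$, where $\hat v_t=\mathbb E'[v_t\mid\mathcal G_t]$. Bayes' formula gives
$$\hat v_t=\big(1-\mathbb E[L\mid\mathcal G_t]\big)\hat v_t+\mathbb E\big[(L\mathbf 1_{t\le\theta}-1)\mathsf F(\bar W_t)\eta_t\mid\mathcal G_t\big]+\mathsf F(\bar W_t)\,\mathbb E[\eta_t\mid\mathcal G_t].$$
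Using $\|\hat v_t\|_4'\le\|v_t\|'_4$, Hölder's inequality, (14) and (15), we get
$$\|\hat v_t\|'_2\lesssim\iota\delta\sqrt{\varepsilon/\tau}=\frac{\sqrt{m\varepsilon}}{N\tau}.$$

Let $X''$ solve the first equation of (9), driven by $B''$. Under $\mathbb P'$, these $m$ processes are independent solutions of (2). By (5), $\|\bar W-X''\|'_{2,*}\lesssim\sqrt{m\varepsilon}/(N\tau)$.

The coupling $(X',X'')$ thus satisfies the bounds (17). The choices $\tau=\varepsilon$ and $\tau=\varepsilon/l$, together with Proposition 6(b), prove Theorem 1. ∎

### C.2 Proof of Theorem 2

Define the linear operator
$$(\mathcal Ly)_t=\int_0^t\nabla b(\bar W)y\,ds+\sqrt\varepsilon\int_0^t(\nabla\sigma(\bar W)y)\,dB,$$
and let $\mathcal Ae$ be the solution of $y=e+\mathcal Ly$. By (5), $\|\mathcal Ae-e\|_{q,*}\lesssim\sup_t\|e_t\|_q$. Put
$$\bar{\mathsf M}=\int_0^\cdot\mathsf u(\bar W)\,ds+\sqrt\varepsilon\int_0^\cdot\mathsf s(\bar W)\,dB,\qquad\mathsf e=\Delta^2\sqrt{m/\varepsilon}.$$

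**Proposition 7.** *Assume A1 and A3, and fix a realization of the environment. There are processes $\tilde X^{1:m}$ and $\mathsf V^{1:m}$, depending measurably on it, such that*
$$\mathbb E\phi(\tilde X^{1:m})-\mathbb E\phi(\bar W^{1:m})=\mathbb E[\phi'(\bar W^{1:m})\mathsf V^{1:m}]\tag{18}$$
*for all test functions $\phi$, and, for each particle,*
$$\|\tilde X-X\|_{2,*}+\sup_t\|\mathsf V_t-(\mathcal A\bar{\mathsf M})_t\|_2\lesssim\mathsf e\,(1+\varepsilon\sqrt J),\qquad\|\mathsf V-\mathcal A\bar{\mathsf M}\|_{2,*}\lesssim\mathsf e\,(1+\varepsilon J).$$

*Proof of Theorem 2.* Average (18) over the environment, and replace $\mathsf V$ by $\mathbb E[\mathsf V\mid\mathcal G_T]$. The process $\mathcal A\bar{\mathsf M}$ is linear in $(\mathsf u,\mathsf s)$. So (11) gives $\|\mathbb E[\mathcal A\bar{\mathsf M}\mid\mathcal G_T]\|_{2,*}\lesssim\delta^2$, and also $\|\mathsf e\|_2\lesssim\delta^2\sqrt{m/\varepsilon}$. Apply Lemma 5 with the seminorms $(m^{-1}\sum_k|x^k_t|^2)^{1/2}$ and $(m^{-1}\sum_k\sup_t|x^k_t|^2)^{1/2}$. The triangle inequality and Proposition 6(b) conclude. ∎

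*Proof of Proposition 7.* Let $K=c_0/(m\Delta^2)$, where $c_0\le1$ is a small constant chosen in Step 2. Note that $K\le N/m$. If $K<1/\varepsilon$, then $\Delta\lesssim\mathsf e$, and we take $\tilde X=\bar W$ and $\mathsf V=0$. Assume from now on that $K\ge1/\varepsilon$.

**Step 1: switching on the perturbation scale by scale.** For $\kappa\in[0,K]$ and each particle, solve
$$dX^\kappa=b(X^\kappa)\,dt+\sqrt\varepsilon\,\sigma(X^\kappa)\,dB+\kappa R\,dt,\qquad dR=-\kappa R\,dt+d\mathsf M,$$
where $d\mathsf M=\mathsf u(X^\kappa)\,dt+\sqrt\varepsilon\,\mathsf s(X^\kappa)\,dB$, $X_0^\kappa=W_0$ and $R_0=\mathsf M_0=0$. At $\kappa=0$ the solution is $\bar W$. In general,
$$X^\kappa_t=W_0+\int_0^tb(X^\kappa)\,ds+\sqrt\varepsilon\int_0^t\sigma(X^\kappa)\,dB+\mathsf M_t-R_t.\tag{19}$$

Define $(\mathcal Ky)_t=\int_0^te^{-\kappa(t-s)}dy_s$ and $(\mathcal Jy)_t=\int_0^te^{-\kappa(t-s)}y_s\,ds$, so that $R=\mathcal K\mathsf M$. With $\bar\kappa=1+\kappa$, these operators have norms at most $2$ and $O(1/\bar\kappa)$ for the supremum norm. Set
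$$r=\bar\kappa^{-1}+\sqrt{\varepsilon/\bar\kappa},\qquad d=\Delta r/\bar\kappa,\qquad\iota=\Delta\bar\kappa r\sqrt{m/\varepsilon},\qquad l_\kappa=\sqrt{\log(e\bar\kappa)} .$$
Then $\iota\ge\Delta$, $\iota^2\le6c_0$ and $d\iota=\mathsf e\,r^2$.

The identity $(\mathcal Kn)_t=e^{-\kappa t}n_t+\kappa\int_0^te^{-\kappa(t-s)}(n_t-n_s)\,ds$ bounds $\mathcal Kn$ by a multiple of the modulus of continuity of $n$ at scale $1/\bar\kappa$. So BDG and (6) give
$$\|R_t\|_q\lesssim\Delta r,\qquad\|R\|_{q,*}\lesssim\Delta r\,l_\kappa.\tag{20}$$
We take $\tilde X=X^K$. By (19), (20) and (5), $\|\tilde X-X\|_{2,*}\lesssim\Delta\sqrt{\varepsilon J/K}\lesssim\mathsf e\,\varepsilon\sqrt J$.

The coefficients have bounded Lipschitz derivatives, so the solution is continuously differentiable in $\kappa$ for $\|\cdot\|_{q,*}$. Let $D=\partial_\kappa X^\kappa$ and $\mathsf M'=\partial_\kappa\mathsf M$. Then $\partial_\kappa R=\mathcal K\mathsf M'-\mathcal JR$, and
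$$D=\int_0^\cdot\nabla b\,D\,ds+\sqrt\varepsilon\int_0^\cdot(\nabla\sigma D)\,dB+\mathcal JR+\mathsf M'-\mathcal K\mathsf M'.\tag{21}$$
The coefficients of $\mathsf M'$ are bounded by $\Delta|D|$. BDG and Grönwall's lemma give
$$\|D\|_{q,*}\lesssim d\,l_\kappa,\qquad\|\mathsf M'\|_{q,*}\lesssim\Delta d\,l_\kappa.\tag{22}$$

**Step 2: a common reference measure.** By A3, $\sigma^\dagger=\sigma^*(\sigma\sigma^*)^{-1}$ is bounded. Put
$$a=\varepsilon^{-1/2}\kappa\,\sigma^\dagger(X^\kappa)R,\qquad\tilde B=B+\int_0^\cdot a\,ds,\qquad I=\sum_{k\le m}\int_0^T|a^k|^2ds .$$
The variable $R_t$ is sub-Gaussian at scale $\Delta r$, so $\mathbb E\exp(cm|a_t|^2/\iota^2)\le2$ for some $c>0$. Jensen's inequality and the independence of the particles give $\mathbb E\exp(c'I/\iota^2)\le2$.

Choose $c_0$ so small that Novikov's condition holds and
$$L=\exp\Big(\sum_{k\le m}\int_0^T\langle a^k,d\tilde B^k\rangle-\tfrac12I\Big)$$
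satisfies $\mathbb EL^{\pm8}\lesssim1$. Under $\mathbb Q_\kappa=L^{-1}\mathbb P$, the $\tilde B^k$ are independent cylindrical Brownian motions, and $X^\kappa$ solves the first equation of (9) driven by $\tilde B$. By Cauchy–Schwarz, (20) and (22) also hold under $\mathbb Q_\kappa$.

Rewritten in terms of $\tilde B$, the equations for $R$ and then for $(D,\partial_\kappa R)$ are linear. Hence $R,D,L$ are measurable functionals of $(W_0^k,\tilde B^k)_{k\le m}$, whose law under $\mathbb Q_\kappa$ does not depend on $\kappa$. From now on we evaluate these functionals at $(W_0^k,B^k)_{k\le m}$ under $\mathbb P$, and keep their names. Then $\partial_\kappa\mathbb E\phi(X^\kappa)=\mathbb E[\phi'(\bar W)LD]$, so (18) holds with
$$\mathsf V=\int_0^KLD\,d\kappa .$$
In this representation,
$$R=\mathcal K\bar{\mathsf M}-\kappa\mathcal J(\mathsf s\sigma^\dagger R),\qquad D=\mathcal A\Big(\mathcal JR-\sqrt\varepsilon\int_0^\cdot(\nabla\sigma D)a\,ds+\mathsf M'-\mathcal K\mathsf M'\Big).\tag{23}$$

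**Step 3: expansion to second order.** Define
$$\bar R=\mathcal K\bar{\mathsf M},\qquad U=\mathcal J\bar R,\qquad\bar a=\varepsilon^{-1/2}\kappa\,\sigma^\dagger\bar R,\qquad S=\sum_{k\le m}\int_0^\cdot\langle\bar a^k,dB^k\rangle,$$
$$\bar D=\mathcal AU,\qquad\Lambda=\bar D-U=\mathcal L\bar D,\qquad G=-\mathcal A\Big(\sqrt\varepsilon\int_0^\cdot(\nabla\sigma\bar D)\bar a\,ds\Big).$$
The process $\bar R$ satisfies (20). Consequently,
$$\|U_t\|_q+\|\Lambda\|_{q,*}\lesssim d,\qquad\|U\|_{q,*}\lesssim d\,l_\kappa,\qquad\|S\|_{q,*}\lesssim\iota,\qquad\|G\|_{q,*}\lesssim d\iota.\tag{24}$$

By (23), $R-\bar R$ satisfies (20) with an extra factor $\Delta$. Thus $\|a_t-\bar a_t\|_q\lesssim\Delta\iota/\sqrt m$ and $\|\log L-S_T\|_q\lesssim\iota^2$. Since $|L-1-\log L|\le(1+L)\log^2L$, we get $\|L-1-S_T\|_4\lesssim\iota^2$.

The second equation in (23) gives $\|D-\bar D\|_{q,*}\lesssim d\,l_\kappa\iota$. Inserting this into the same equation gives $\|D-\bar D-G\|_{q,*}\lesssim d\,l_\kappa(\iota^2+\Delta)$. Therefore
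$$\|LD-\bar D-S_T\bar D-G\|_{2,*}\lesssim d\,l_\kappa(\iota^2+\Delta).\tag{25}$$

For $\kappa\le1/\varepsilon$ we have $d\iota\lesssim\mathsf e/\bar\kappa^2$. For $\kappa\ge1/\varepsilon$ we have $d\iota\asymp\mathsf e\,\varepsilon/\kappa$ and $\iota\lesssim\sqrt{\kappa/K}$. Also $\Delta d\,l_\kappa\lesssim\Delta^2\bar\kappa^{-3/2}l_\kappa$. So the integral of (25) over $[0,K]$ is $O(\mathsf e(1+\varepsilon\sqrt J))$. The integral of $S_T\bar D+G$ over $[0,1/\varepsilon]$ is $O(\mathsf e)$ in $\|\cdot\|_{2,*}$.

Since $U=-\partial_\kappa\bar R$, we have $\int_0^K\bar D\,d\kappa=\mathcal A\bar{\mathsf M}-\mathcal A\bar R|_{\kappa=K}$. By (20), the last term is $O(\mathsf e\,\varepsilon\sqrt J)$ in $\|\cdot\|_{2,*}$. It remains to prove that $\mathsf Q=\int_{1/\varepsilon}^K(S_T\bar D+G)\,d\kappa$ satisfies
$$\sup_t\|\mathsf Q_t\|_2\lesssim\mathsf e\,\varepsilon\sqrt J,\qquad\|\mathsf Q\|_{2,*}\lesssim\mathsf e\,\varepsilon J.\tag{26}$$

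**Step 4: cancellation between scales.** All integrals in $\kappa$ now run over $[1/\varepsilon,K]$. For any particle, put
$$\Gamma^\kappa_t=\frac{\sqrt\kappa}{\Delta\sqrt\varepsilon}\int_0^t\psi(\kappa(t-s))\,d\bar{\mathsf M}_s .$$
With $\psi(u)=e^{-u}$ we have $\bar a=\Delta\sqrt\kappa\,\sigma^\dagger\Gamma^\kappa$. With $\psi(u)=ue^{-u}$ we have $U=\Delta\sqrt\varepsilon\,\kappa^{-3/2}\Gamma^\kappa$. In both cases $\|\Gamma^\kappa_t\|_q\lesssim1$.

Let $t_\kappa=(t-\kappa^{-1/2})_+$. We claim that, if $H^\kappa$ is $\mathcal G_{t_\kappa}$-measurable and $\|H^\kappa\|_4\lesssim1$, then
$$\Big\|\int H^\kappa\otimes\Gamma^\kappa_t\,\frac{d\kappa}\kappa\Big\|_2\lesssim\sqrt J.\tag{27}$$
The drift part of $\Gamma^\kappa_t$ is $O((\varepsilon\kappa)^{-1/2})$. Its martingale part over $[0,t_\kappa]$ is $O(e^{-\sqrt\kappa/2})$ in $L^4$. Both contribute $O(1)$ to (27). By stochastic Fubini, the rest is an Itô integral in $s$ with an adapted integrand. The $L^2$ norm of this integrand is at most a multiple of
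$$\int\kappa^{-1/2}\psi(\kappa(t-s))\,d\kappa\lesssim\min\{\sqrt K,(t-s)^{-1/2}\}.$$
The Itô isometry proves (27).

The bound (27) also holds for $H^\kappa=S_t/\iota$ and for $H^\kappa=\Lambda_t/d$. Indeed, replacing $t$ by $t_\kappa$ changes these variables by $O(\kappa^{-1/4})$ in $L^4$.

Now apply Itô's formula to $S\Lambda$. The bracket $\sqrt\varepsilon\int(\nabla\sigma\bar D)\bar a\,ds$ cancels the source term of $G$, and we obtain
$$S_T\bar D_t+G_t=\mathcal A\Big(SU+\int_0^\cdot\Lambda\,dS\Big)_t+(S_T-S_t)\bar D_t.\tag{28}$$
We integrate (28) in $\kappa$. The operator $\mathcal A$ does not depend on $\kappa$, and $\mathsf e\,\varepsilon=\Delta^2\sqrt{m\varepsilon}$.

- By (27), $\|\int S_tU_t\,d\kappa\|_2\lesssim\mathsf e\,\varepsilon\sqrt J$.
- The term $\int\Lambda\,dS$ gives a sum of $m$ orthogonal martingales with integrands $\int\Lambda_s\otimes\bar a^k_s\,d\kappa$. By (27), each integrand is $O(\Delta^2\sqrt{\varepsilon J})$ in $L^2$.
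- The last term gives $m$ orthogonal martingales on $[t,T]$ with integrands $\int\bar D_t\otimes\bar a^k_s\,d\kappa$. We apply (27) at time $s$ to the range $\kappa\ge(s-t)^{-2}$, and Hölder's inequality to the other values of $\kappa$. Each integrand is $O\big(\Delta^2\sqrt\varepsilon(\sqrt J+|\log(s-t)|)\big)$ in $L^2$.

The first bound in (26) follows.

**Step 5: the supremum.** By (24), $S_T\Lambda+G$ contributes $O(\mathsf e\,\varepsilon J)$ to $\|\mathsf Q\|_{2,*}$. For the remaining term take $\psi(u)=ue^{-u}$, and let $\mathfrak h=L^2([1/\varepsilon,K],d\kappa/\kappa)$. By Cauchy–Schwarz,
$$\Big|\int S_TU_t\,d\kappa\Big|\lesssim\mathsf e\,\varepsilon\,|S_T/\iota|_{\mathfrak h}\,|\Gamma_t|_{\mathfrak h}.$$
The first norm is $O(\sqrt J)$ in $L^4$, so it suffices to show the same for $\sup_t|\Gamma_t|_{\mathfrak h}$. The drift part of $\Gamma$ is bounded in $\mathfrak h$. We therefore keep only one coordinate of the martingale part, and argue as in [19].

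For $f\in\mathfrak h$, the exponential martingale bound gives $\mathbb Ee^{\langle f,\Gamma_t\rangle}\le e^{\langle f,\mathsf Cf\rangle/2}$, where $\mathsf C$ has kernel $2(\kappa\kappa')^{3/2}(\kappa+\kappa')^{-3}$. By Schur's test $\mathsf C$ has bounded operator norm, and its trace is $O(J)$. Integrate $f$ against Gaussian measures on finite-dimensional subspaces. For small $c$ this gives
$$\mathbb E\exp(c|\Gamma_t|^2_{\mathfrak h})\le\det(\mathrm{Id}-2c\,\mathsf C)^{-1/2}\le e^{CJ}.$$
The maximum of $|\Gamma_t|_{\mathfrak h}$ over a grid of mesh $K^{-2}$ is thus $O(\sqrt J)$ in $L^4$.

Since $\psi(0)=0$, $\Gamma$ is differentiable in $t$, and $\||\partial_t\Gamma_t|_{\mathfrak h}\|_4\lesssim K$. Its oscillation between grid points is at most $K^{-1}(\int_0^T|\partial_t\Gamma_t|^2_{\mathfrak h}\,dt)^{1/2}$, which is $O(1)$ in $L^4$. This completes the proof of (26). ∎

## D Lower bounds

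### D.1 Proof of Theorem 3(a)

Consider the elliptic model of Section 4. We use scalar Brownian motions and the coefficient $\Sigma^{1/2}$. This coefficient is smooth in $(w,z)$ and periodic in $w$. It has the properties of $\xi$ listed in Section B.1, so Proposition 6 holds with the same proof.

We change time by $t\mapsto\int_0^t\vartheta^2$. This removes $\vartheta$ from the noise and puts a deterministic factor $\chi_t\in[1,1+T]$ in the drift. The new horizon is at least $T/(1+T)$.

Brownian motion preserves the uniform law on the circle, so $\bar W^k=W^k_0+\sqrt{2\varepsilon}B^k$. Let $z_t=z(\hat\nu_t)-\mathbb Ez(\hat\nu_t)$, and define the centered linearization
$$Y^k_t=-\int_0^t\chi_s\,z_s\cdot\mathbf n(\bar W^k_s)\,ds-\tfrac34\sqrt{2\varepsilon}\int_0^tz_s\cdot\mathbf q(\bar W^k_s)\,dB^k_s .$$
Then $\mathbb E[Y^k\mid\mathcal G_T]=0$. By (3) and Proposition 6,
$$\|W^k-\bar W^k-Y^k\|_{2,*}\lesssim\sqrt m/N.\tag{29}$$
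Let $\mathfrak w$ be the distance $\underline{\mathcal W}$ between the laws of $(\bar W+Y)^{1:m}$ and $\bar W^{1:m}$.

The vector $z_0$ is an average of $N$ bounded, centered i.i.d. vectors with covariance $\mathrm{Id}/2$. Comparing second and fourth moments gives $\mathbb E|v\cdot z_0|\gtrsim\delta$ for unit vectors $v$. Also $\|z_t-z_0\|_2\lesssim\delta\sqrt t$. We can therefore fix a small $T_0$ such that, for every unit vector $v$ and every probability measure $\varpi$ on $[0,T_0]$,
$$\mathbb E\Big|\int v\cdot z_t\,d\varpi(t)\Big|\gtrsim\delta.\tag{30}$$

We will compare standard deviations, using $|\operatorname{sd}(Z)-\operatorname{sd}(Z')|\le\|Z-Z'\|_2$. If $Z_0$ is $\mathcal G_T$-measurable and $\mathbb E[Z_1\mid\mathcal G_T]=0$, the variances add, and hence
$$\operatorname{sd}(Z_0+Z_1)-\operatorname{sd}(Z_0)\ge\tfrac13\min\big\{\|Z_1\|_2,\ \|Z_1\|_2^2/\operatorname{sd}(Z_0)\big\}.\tag{31}$$

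**The term $1/\varepsilon$.** Let $\phi(x)=m^{-1}\sum_k(\cos x^k_{T_0}-\cos x^k_0)$. In $L^2$ we have $\phi(\bar W+Y)=Z_0+Z_1+O(\delta^2)$, where
$$Z_0=\phi(\bar W),\qquad Z_1=-m^{-1}\sum_k\sin(\bar W^k_{T_0})\,Y^k_{T_0}.$$
Here $\operatorname{sd}(Z_0)\lesssim\sqrt{\varepsilon/m}$. Shifting $W_0$ by a half period changes the sign of $\sin$ and preserves $\mathbf q$. The stochastic integral in $Y$ therefore does not contribute to $\mathbb E[Z_1\mid\mathcal E]$, and
$$\mathbb E[Z_1\mid\mathcal E]=-\tfrac12\int_0^{T_0}\chi_se^{-\varepsilon(T_0-s)}z_{s,1}\,ds .$$
By (30), $\|Z_1\|_2\gtrsim\delta$. Together with (29), this already shows that the synchronous coupling has error of order $\delta$. By (31),
$$\mathfrak w\ge c\min\{\delta,\ \delta^2\sqrt{m/\varepsilon}\}-C\delta^2.\tag{32}$$

**The logarithm.** Let $\omega_i\asymp i$ be the $i$-th positive zero of $\omega\mapsto\cos(\omega T_0)$. The families $s_i(t)=\sqrt{2/T_0}\sin\omega_it$ and $c_i(t)=\sqrt{2/T_0}\cos\omega_it$ are each orthonormal on $[0,T_0]$. For $j$ a power of $2$, let $P_jx$ be the vector with entries
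$$\int_0^{T_0}(x^k_t-x^k_0)s_i(t)\,dt=\omega_i^{-1}\int_0^{T_0}c_i\,dx^k,\qquad k\le m,\quad j\le i<2j .$$
Bessel's inequality gives
$$4T_0\,m\,\mathfrak w^2\ge\sum_j\big(\operatorname{sd}|P_j(\bar W+Y)|-\operatorname{sd}|P_j\bar W|\big)^2.\tag{33}$$

Fix $j$ with $j_0/\varepsilon\le j\le N/m$, where $j_0$ is a large constant. The vector $A=P_j\bar W$ has $mj$ independent centered Gaussian entries, with variances of order $\varepsilon/j^2$. Put $\varrho=\|A\|_2\asymp\sqrt{\varepsilon m/j}$. Then $\||A|^{-1}\|_4\lesssim1/\varrho$, and the Gaussian Poincaré inequality gives $\operatorname{sd}|A|\lesssim\sqrt\varepsilon/j$.

Split $H=P_jY$ into its drift part $H^{\rm d}$ and its martingale part $H^{\rm m}$. Bessel's inequality and BDG give
$$\|H^{\rm d}\|_q\lesssim\delta\sqrt m/j\lesssim\delta\varrho/\sqrt{j_0},\qquad\|H^{\rm m}\|_q\lesssim\delta\varrho .$$
Let $Z_1=\langle A,H\rangle/|A|$, so that $\mathbb E[Z_1\mid\mathcal G_T]=0$. The remainder $|A+H|-|A|-Z_1$ lies between $0$ and $|H|^2/(2|A|)$. It is therefore $O(\delta^2\varrho)$ in $L^2$.

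Since $\mathbb E\,\mathbf q(\bar W_t)=(\frac12,\frac12)$, the Itô isometry gives
$$\mathbb E[\langle A,H^{\rm m}\rangle\mid\mathcal E]=-\tfrac38\varrho^2\int(z_{t,1}+z_{t,2})\,d\varpi(t),$$
where $\varpi$ is the probability measure proportional to $\sum_{j\le i<2j}\omega_i^{-2}c_i(t)^2\,dt$. For $j_0$ large, (30) yields $\varrho\|Z_1\|_2\ge\mathbb E|\langle A,H\rangle|\gtrsim\delta\varrho^2$. By (31),
$$\operatorname{sd}|A+H|-\operatorname{sd}|A|\ge c\min\Big\{\sqrt{\frac{\varepsilon m}{Nj}},\ \frac{\sqrt\varepsilon\,m}N\Big\}-\frac{C\sqrt{\varepsilon m}}{N\sqrt j}\gtrsim\frac{\sqrt\varepsilon\,m}N .$$

Write $K=N/m$. If $\varepsilon\ge K^{-1/2}$ and $K$ is large, at least $c\log K$ values of $j$ are admissible. Then (33) gives $\mathfrak w\gtrsim\sqrt{\varepsilon m\log K}/N$. If $\varepsilon<K^{-1/2}$, then $\varepsilon\log K\le1\le\min\{K,1/\varepsilon\}$, and (32) suffices. Combining both cases with (29) and (32), we find
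$$\underline{\mathcal W}\ge\frac{\sqrt m}N\,(c\,\mathfrak r-C),\qquad\mathfrak r^2=\min\{K,\ \varepsilon^{-1}+\varepsilon\log K\}.$$
Since $\mathfrak r^2\ge\min\{K,2\sqrt{\log K}\}$, the constant $C$ is absorbed once $K\ge K_0$. ∎

### D.2 Proof of Theorem 3(b)

Consider the degenerate model of Section 4. The driftless diffusion with covariance $\varepsilon\vartheta_t^2\mathsf v(0)\nabla F\nabla F^\top$, started from $\mu_0$, has a law symmetric under $w_2\mapsto-w_2$. The mean of $F$ under this law is zero, so this diffusion solves (2). Hence $\lambda_t[F]=0$ and $\zeta_t=\nu_t[F]$.

On the union of the two balls, $\Theta(w)=\log(w_1^2-w_2^2)$ is Lipschitz. It satisfies $\nabla\Theta\cdot\nabla F=0$ and $\nabla F^\top\nabla^2\Theta\,\nabla F=-2$ there. As long as a path stays in its ball, Itô's formula and (4) give
$$d\Theta(W^k_t)=-\varepsilon\vartheta_t^2\,\mathsf v(\zeta_t)\,dt,\qquad d\Theta(\bar W^k_t)=-\varepsilon\vartheta_t^2\,\mathsf v(0)\,dt.\tag{34}$$

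The variable $\zeta_0$ is an average of $N$ independent signs $\pm\frac12$. By the Paley–Zygmund inequality, $|\zeta_0|\ge\delta/4$ with probability at least $3/16$.

Fix $T_0\le T$ so small that each of the following three events has probability at most $1/32$:

- $W^k$ leaves its ball before $T_0$;
- $\bar W^k$ leaves its ball before $T_0$;
- the $\vartheta^2$-weighted average of $|\zeta_t-\zeta_0|$ over $[0,T_0]$ exceeds $\delta/24$.

This is possible uniformly in $N$, $\varepsilon$ and $\alpha$, by the boundedness of the coefficients and Proposition 6(a).

Take any coupling, and extend it to the whole particle system by gluing. With probability at least $3/32$, we have $|\zeta_0|\ge\delta/4$ and none of the three events occurs. On $[-1,1]$ the function $\mathsf v$ is $3$-Lipschitz and satisfies $|\mathsf v(u)-\mathsf v(0)|\ge|u|$. On this event, (34) therefore gives
$$|W^k_0-\bar W^k_0|+|W^k_{T_0}-\bar W^k_{T_0}|\gtrsim\varepsilon\Big|\int_0^{T_0}\vartheta_t^2\{\mathsf v(\zeta_t)-\mathsf v(0)\}\,dt\Big|\gtrsim\varepsilon\delta .$$
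Squaring, taking expectations and averaging over $k\le m$ proves $\underline{\mathcal W}^2\gtrsim\varepsilon^2/N$. ∎
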